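\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{\mathsf{tr}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\one{\mathbf{1}}
\newcommand\Sym[1]{\mathcal{S}^{#1}}
\newcommand\Snk[2]{\mathcal{S}^{#1,#2}_+}
\newcommand\cH{\mathcal{H}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exa}{Example}

\title{The dimension of the set of generators of the $k$-PSD closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The $k$-PSD closure consists of the real symmetric $n\times n$ matrices whose $k\times k$ principal submatrices are positive semidefinite. Its extreme rays are known for $k=2$ and $k=n-1$. We extend these characterizations to a sufficient condition and a necessary condition that hold for every $k$ and coincide in the two known cases. We then determine how large the set of generators is. Its dimension is exactly $\binom n2$ if and only if $k>n/2$, and it is $(1-1/k+o(1))\binom{n+1}{2}$ uniformly for $3\le k<n$. In particular, the dimension jumps from $n$ at $k=2$ to $n^2/3+O(n)$ at $k=3$.
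\end{abstract}
\maketitle

\section{Introduction}
Let $\Sym n$ be the space of real symmetric $n\times n$ matrices, of dimension $N=\binom{n+1}{2}$. A semidefinite program optimizes a linear function over an affine section of the cone of positive semidefinite (PSD) matrices in $\Sym n$. When $n$ is large, one often imposes positivity only on small principal submatrices.

\begin{dfn}[$k$-PSD closure \cite{BDMS}]
For $2\le k\le n$, the cone $\Snk nk$ consists of the matrices in $\Sym n$ all of whose $k\times k$ principal submatrices are PSD. A \emph{generator} of $\Snk nk$ is a matrix in this cone that spans an extreme ray.
\end{dfn}

The PSD generators are the PSD matrices of rank one \cite[Lemma 4.2]{GKS}. The remaining generators were found for $k=n-1$ by Gouveia, Kova\v{c}ec and Saee \cite[Theorem 4.4]{GKS}, and for $k=2$ by Bhardwaj, Kothari and Narayanan \cite{BKN}. The main theorem of Bhardwaj, Narayanan and Pathapati \cite{BNP} covers both cases. In each, a non-PSD member of the cone is a generator exactly when all its $k\times k$ principal minors vanish. It is also shown in \cite{BNP} that
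\[
G(n,k)=\frac{k}{k-1}\,\mathbb I-\frac1{k-1}\,\one\one^\top
\]
and its diagonal congruences are generators for every $2\le k<n$.

Most other work on these cones concerns their distance from the PSD cone \cite{BDMS,BKN} or their eigenvalues \cite{BDSS,ABDLR1,ABDLR2}. In that setting Blekherman, Dey, Shu and Sun \cite{BDSS} classified, for $3\le k\le n-2$, the nonsingular members of $\Snk nk$ whose $k\times k$ principal minors all vanish. They asked for a classification of the singular ones.

Our starting point is the question, raised in \cite{BNP}, of how many generators the relaxation adds as $k$ varies. The generators form a semialgebraic set, so we measure it by its dimension, as was done for Hankel spectrahedra in \cite{BS}. The families above, even with rows repeated or zero rows added, have dimension $O(n)$ for fixed $k$. We show that the true dimension is quadratic in $n$ for every $k\ge3$. We find the leading constant for all $k$, and the exact value for $k>n/2$.

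Section \ref{sec:results} states the results, Section \ref{sec:prelim} collects notation and lemmas, and Section \ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:results}
Throughout, $2\le k\le n-1$. A \emph{block} is a $k$-element subset $I$ of $[n]$. It is \emph{singular} for $X$ if the principal submatrix $X_I$ is singular. The \emph{reduction} of $X$ is the principal submatrix obtained by deleting the zero rows and keeping one row from each class of proportional rows. Put
\[
\mu(n,k)=\max\Bigl\{n,\ \Bigl\lceil \frac{N-1}{k}\Bigr\rceil\Bigr\}.
\]
Note that $\mu(n,k)=n$ if and only if $k>n/2$.

\begin{thm}\label{thm:minors}
Let $X\in\Snk nk$ be a matrix that is not PSD.
\begin{enumerate}
\item If every block is singular for $X$, then $X$ is a generator. If moreover $k\ge3$, then the reduction of $X$ either has order $k+1$ or is diagonally congruent to $G(m,k)$ for some $m\ge k+2$.
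\item If $X$ is a generator, then every pair of indices lies in a singular block, and there are at least $\mu(n,k)$ singular blocks.
\end{enumerate}
\end{thm}

For $k=2$ the condition on pairs in (2) makes every block singular, and for $k=n-1$ the count does. So Theorem \ref{thm:minors} contains the characterizations in \cite{BNP,GKS}. Part (1) also answers the question of \cite{BDSS} for $k\ge3$. Indeed, a PSD matrix has only singular blocks exactly when its rank is less than $k$. By Cramer's rule and interlacing, the reductions of order $k+1$ are the inverses of the nonsingular matrices with zero diagonal and exactly one negative eigenvalue.

Let $d(n,k)$ be the dimension of the set of generators of $\Snk nk$ as a subset of $\Sym n$. The known characterization gives $d(n,2)=n$.

\begin{thm}\label{thm:dim}
The following hold.
\begin{enumerate}
\item $d(n,k)\le N-\mu(n,k)$.
\item $d(n,k)=\binom n2$ if and only if $k>n/2$. In this range the non-PSD generators with exactly $n$ singular blocks already form a set of dimension $\binom n2$.
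\item For every fixed $k\ge3$, $\ d(n,k)=\bigl(1-\frac1k\bigr)N+O_k(n)$.
\item For all $n>k\ge5$, $\ d(n,k)\ge N-\frac1{k-1}\binom n2-13n$.
\end{enumerate}
\end{thm}

In particular, the count in Theorem \ref{thm:minors}(2) is attained whenever $k>n/2$.

\begin{cor}\label{cor:uniform}
As $n\to\infty$, uniformly in $3\le k\le n-1$,
\[
d(n,k)=\Bigl(1-\frac1k+o(1)\Bigr)\binom{n+1}{2}.
\]
The codimension $N-d(n,k)$ is $\Theta(n^2/k)$ throughout this range, and it is $(1+o(1))\,n^2/(2k)$ when $k=o(n)$.
\end{cor}

We do not determine the exact value of $d(n,k)$ for $3\le k\le n/2$, and we do not list all generators. Example \ref{ex:five} shows that, already for $k=3$, they cannot be characterized by ranks of principal submatrices and signs of principal minors.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $e_i$ for the standard basis vectors and $\one_I$ for the indicator vector of $I$. We abbreviate $I\cup\{a\}$ to $I+a$, and regard $\R^I$ as a subspace of $\R^n$. The entries of $X$ are $x_{ij}$, and $X_{Ja}$ is the vector $(x_{ja})_{j\in J}$. Two matrices $X,Y$ are \emph{diagonally congruent} if $Y=DXD$ for an invertible diagonal $D$. This operation preserves generators.

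A \emph{zero} of $X\in\Snk nk$ is a vector $v\ne0$ with at most $k$ nonzero entries and $v^\top Xv=0$. Equivalently, $0\neq v\in\ker X_I$ for some block $I$. A zero is \emph{short} if it has fewer than $k$ nonzero entries. We set
\[
L(X)=\{Y\in\Sym n:\ \ker X_I\subseteq\ker Y_I\text{ for every block }I\}.
\]
We use standard facts on semialgebraic dimension \cite{BCR}. In particular, the dimension of the domain of a semialgebraic map is at most the dimension of its image plus the largest dimension of a fibre.

\subsection{Preliminary Lemmas}
The first part of the next lemma is an instance of the description of faces of spectrahedra by Ramana and Goldman \cite{RG}.

\begin{lem}\label{lem:basic}
Let $0\ne X\in\Snk nk$.
\begin{enumerate}
\item $X$ is a generator if and only if $L(X)=\R X$. In any case $X$ is a sum of generators, and every zero of $X$ is a zero of each summand.
\item If $v$ is a short zero of $X$, then $Yv=0$ for all $Y\in L(X)$. In particular $Xv=0$.
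\item If $I$ is a block and $\dim\ker X_I\ge2$, then $\ker X_I$ is spanned by short zeros.
\item If $X$ is a non-PSD generator, then its zeros span $\R^n$.
\item Adding a zero row and column to a generator gives a generator. Hence $d(n+1,k)\ge d(n,k)$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) We have $Y\in L(X)$ exactly when $X\pm\varepsilon Y\in\Snk nk$ for some $\varepsilon>0$, which gives the criterion. The trace-one section of the cone is compact, so $X$ is a sum of generators $E$. For a zero $v$, the numbers $v^\top Ev$ are nonnegative and add up to $0$.

(2) Every index $i$ lies in a block containing the support of $v$, so $(Yv)_i=0$.

(3) Each vector of a reduced echelon basis of $\ker X_I$ has a vanishing entry in $I$.

(4) If $u\neq0$ is orthogonal to all zeros, then $uu^\top\in L(X)\setminus\R X$.

(5) Every summand of the enlarged matrix vanishes in the new diagonal entry, hence in the new row.
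\end{proof}

\begin{lem}\label{lem:three}
Let $X\in\Sym3$, and let $v\in\R^3$ have no zero entry. Then $Xv=0$ if and only if
\begin{equation}\label{eq:three}
2v_iv_jx_{ij}=v_l^2x_{ll}-v_i^2x_{ii}-v_j^2x_{jj}\qquad\text{whenever }\{i,j,l\}=\{1,2,3\}.
\end{equation}
\end{lem}
\begin{proof}
Solve the three equations $v_i(Xv)_i=0$ for the three numbers $v_iv_jx_{ij}$.
\end{proof}

\begin{exa}\label{ex:five}
Let $X_\theta$ be the circulant matrix with first row $(1,\cos\theta,\cos2\theta,\cos2\theta,\cos\theta)$, for $\theta$ near $\pi/5$. The five cyclically consecutive triples give PSD submatrices of rank two, with kernel vector $(1,-2\cos\theta,1)$. The other principal minors of order three equal $(1-\cos\theta)(\cos\theta-\cos4\theta)>0$, and those of order four equal $-\sin^2\theta\,(\cos2\theta-\cos3\theta)^2<0$. Also $\det X_{\pi/5}=(1+\sqrt5)(1-\sqrt5/2)^2>0$. So $X_\theta\in\Snk53$, and the signs of its principal minors and the ranks of its principal submatrices do not depend on $\theta$.

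By \eqref{eq:three}, taking diagonals identifies $L(X_\theta)$ with the $5$-periodic solutions of
\[
y_{i+2}-y_{i-1}=(4\cos^2\theta-1)(y_{i+1}-y_i).
\]
The characteristic roots are $1$ and $e^{\pm2\mathrm i\theta}$. Hence $X_{\pi/5}$ is not a generator, while $X_\theta$ is a generator for all other $\theta$ near $\pi/5$.
\end{exa}

\begin{lem}\label{lem:flat}
Let $s\ge2$ and $\varepsilon>0$. There are a basis $b_1,\dots,b_s$ of $\R^s$ consisting of unit vectors, orthonormal vectors $f,h$, and $\beta\in(0.9,1)$, such that $\ip f{b_j}=\beta$ for all $j$, and $|\ip hp|\le\varepsilon\|p\|$ whenever $p$ lies in the span of $s-1$ of the $b_j$.
\end{lem}
\begin{proof}
Fix $f,h$. Take a simplex with $s$ vertices in $f^\perp$ such that $h$ lies in the direction space of no facet. Compress it along $h$ until $|\ip hp|\le\varepsilon\|p\|/2$ on all these direction spaces. Translate and dilate it so that its vertices $y_j$ are unit vectors, and put $b_j=\sqrt{1-\rho^2}\,f+\rho y_j$ with $0<\rho<1$. These vectors form a basis. As $\rho\to0$, the span of any $s-1$ of them tends to the sum of $\R f$ and the direction space of a facet. So a small $\rho$ works.
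\end{proof}

We also use two published results.

\begin{lem}[Structure theorem of \cite{BDSS}]\label{lem:NLS}
Let $3\le k\le n-2$. If $X\in\Snk nk$ is nonsingular and every block is singular for $X$, then $X$ is diagonally congruent to $G(n,k)$.
\end{lem}

\begin{lem}[Wilson \cite{Wilson}]\label{lem:wilson}
Let $F$ be a graph with $t\geq1$ edges. For all sufficiently large $g\equiv1\pmod{2t}$, the edges of the complete graph $K_g$ can be partitioned into copies of $F$.
\end{lem}

\section{Proofs}\label{sec:proofs}
\subsection{Proof Strategy}
A singular block typically imposes one condition on $X$, and $k$ linear conditions on $Y\in L(X)$. A generator needs $N-1$ independent conditions on $Y$, and, unless it is PSD, $n$ independent zeros. This is the source of the number $\mu(n,k)$.

For the lower bounds on $d(n,k)$ we need few singular blocks whose conditions are nearly independent. The difficulty is to keep all other blocks positive definite. For large $k$ we perturb $G(n,k)$, and a lattice basis controls which blocks stay singular. For $k=3$ we start from points on a cubic curve. For fixed $k\ge4$ we start from a graph decomposition and the nearly dependent vectors of Lemma \ref{lem:flat}.

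\subsection{Proof of Theorem \ref{thm:minors}(1)}
\begin{proof}
For $k=2$, delete the zero rows and apply \cite[Theorem 1]{BNP} and Lemma \ref{lem:basic}(5). Let $k\ge3$, and let $R$ be the reduction of $X$. It is not PSD, and it has no zero rows or proportional rows. Zero rows and proportional rows of $X$ give short zeros. By Lemma \ref{lem:basic}(2), restriction therefore embeds $L(X)$ in $L(R)$. So we may assume $X=R$. By the same lemma, every zero of $X$ then has at least three nonzero entries.

Let $S$ be a minimal set such that $X_S$ is not PSD. Then $|S|\ge k+1$ and $\det X_S<0$. Lemma \ref{lem:basic}(2), applied in $\Snk{|S|}{|S|-1}$, shows that all principal submatrices of $X_S$ of order at most $|S|-2$ are positive definite. Hence $|S|=k+1$. If $n=k+1$, then all blocks have rank $k-1$, and $X$ is a generator by \cite[Theorem 4.4]{GKS}.

Otherwise let $j\notin S$. Suppose that $X_{S+j}v=0$ with $v\ne0$. Then $v_j\ne0$, and $v_a,v_b\ne0$ for two indices $a,b\in S$. The Schur complement of $X_{S\setminus\{a,b\}}$ in $X_{S+j}$ annihilates $(v_a,v_b,v_j)$. Its diagonal is zero, because all blocks are singular. By Lemma \ref{lem:three} it vanishes, which contradicts $\det X_S\ne0$. Thus $X_{S+j}$ is nonsingular, and by Lemma \ref{lem:NLS} it is diagonally congruent to $G(k+2,k)$.

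Rescale so that $X_S=G(k+1,k)$. Each of these congruences is then constant on $S$, so we can rescale the other indices to get $X_{S+j}=G(k+2,k)$ for all $j\notin S$. For distinct $j,j'\notin S$, let $S'$ be $S$ with one element replaced by $j$. The same argument, applied to $S'$ and $j'$, shows that column $j'$ is constant on $S'$. So $x_{jj'}=-1/(k-1)$. Hence $X=G(n,k)$, which is a generator \cite{BNP}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minors}(2)}
\begin{proof}
If $\{i,j\}$ lies in no singular block, then $e_ie_j^\top+e_je_i^\top\in L(X)\setminus\R X$, a contradiction.

Let $K\subseteq\ker X$ be the span of the short zeros, and let $r=\dim K$. A minimal non-PSD principal submatrix is nonsingular, so $X$ has rank at least $k+1$, and $r\le n-k-1$. The space $K$ has a basis of short zeros supported on minimal dependent sets of columns of $X$. Extend each of these sets to $k-1$ columns of rank $k-2$. The resulting $r$ sets are distinct, since each supports only one dependency up to scale. Any two of them lie in at most one common block. So the number $z_1$ of blocks that support a short zero satisfies
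\[
z_1\ge r(n-k+1)-\binom r2\ge\frac{r(n-k+4)}2\ge\frac{rn}k\ge r .
\]
Here we used $k(n-k+4)-2n=(k-2)(n-k)+2k>0$.

By Lemma \ref{lem:basic}(3), the kernels of these $z_1$ blocks lie in $K$, and each of the remaining $z_2$ singular blocks has a one-dimensional kernel. So $L(X)$ is defined by at most $rn+kz_2$ equations, and
\[
N-1\le rn+kz_2\le k(z_1+z_2).
\]
Finally, Lemma \ref{lem:basic}(4) gives $n\le r+z_2\le z_1+z_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}(1)}
\begin{proof}
Let $M$ be a smooth semialgebraic manifold of generators of dimension $d=d(n,k)$, and put $c=N-d$. Let $v$ be a zero of $X\in M$. The linear function $Y\mapsto v^\top Yv$ attains its minimum on $M$ at $X$, so $vv^\top$ is normal to $M$ at $X$. Therefore the span $W(X)$ of the matrices $vv^\top$, over all zeros $v$ of $X$, has dimension at most $c$.

If $M$ contains a non-PSD matrix, then $c\ge n$ by Lemma \ref{lem:basic}(4). Otherwise $M$ consists of rank-one matrices, and $c\ge N-n\ge n$.

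Consider the tuples $(X,\R v_1,\dots,\R v_c)$, where $X\in M$ and the $v_j$ are zeros of $X$ such that the matrices $v_jv_j^\top$ span $W(X)$. They form a semialgebraic set that projects onto $M$. If $v_1,\dots,v_c$ are zeros of $Y\in\Snk nk$, then so are all zeros of $X$, and $Y\in L(X)=\R X$. So the lines $\R v_j$ determine $X$ up to scale. They range over a set of dimension at most $c(k-1)$. Hence $N-c\le1+c(k-1)$, that is, $c\ge(N-1)/k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}(2)}
For a family $\cH$ of blocks put
\[
L(\cH)=\{Y\in\Sym n:\ Y_I\one=0\text{ for all }I\in\cH\}.
\]
This space contains $G=G(n,k)$. Call $\cH$ \emph{exposed} if the matrices $\one_I\one_I^\top$, $I\in\cH$, are linearly independent, and some polynomial $q$ of degree at most two has $q(\one_I)=0$ for $I\in\cH$ and $q(\one_I)>0$ for every other block.

\begin{prop}\label{prop:nearG}
If $\cH$ is exposed, then $d(n,k)\ge N-|\cH|-\dim L(\cH)+1$. If also $\dim L(\cH)=1$, then there is a set of dimension $N-|\cH|$ of non-PSD generators whose singular blocks are exactly the members of $\cH$.
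\end{prop}
\begin{proof}
Using $\sum_ix_i=k$ to homogenize $q$, write $q(\one_I)=\one_I^\top Z\one_I$ for all blocks $I$, with $Z\in\Sym n$. The kernel of $G_I$ is $\R\one$. So the least eigenvalue $\lambda_I(X)$ of $X_I$ is simple and analytic near $G$, with differential $Y\mapsto\one_I^\top Y\one_I/k$ at $G$. The equations $\lambda_I=0$, $I\in\cH$, thus define near $G$ a manifold of dimension $N-|\cH|$, to which $Z$ is tangent. Along a curve in this manifold leaving $G$ in the direction $Z$, all other $\lambda_I$ become positive. Hence every neighbourhood of $G$ contains a semialgebraic set $M\subseteq\Snk nk$ of dimension $N-|\cH|$ whose members have exactly the singular blocks $\cH$.

Put $\kappa(X)=(\ker X_I)_{I\in\cH}$. If $M$ is close enough to $G$, its members are not PSD, and $\dim L(X)\le\dim L(\cH)$ on $M$ by semicontinuity of rank. This proves the second assertion. The fibre of $\kappa$ through $X$ lies in $L(X)$, so also
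\[
\dim\kappa(M)\ge N-|\cH|-\dim L(\cH).
\]

Let $\psi(X)=\sum_I\one_I^\top X\one_I$, summed over all blocks. This function is nonnegative on $\Snk nk$, and it vanishes there only on $L(G)=\R G$. Write $X\in M$ as a sum of generators. One summand $E$ satisfies $\psi(E)/\tr E\le\psi(X)/\tr X$. By compactness, $nE/\tr E$ is as close to $G$ as we wish when $M$ is close enough to $G$. Then every $E_I$ has rank at least $k-1$, and so $\kappa(E)=\kappa(X)$. Thus $\kappa(M)$ is the image of a set of generators of trace $n$, and $\dim\kappa(M)\le d(n,k)-1$.
\end{proof}

Call $\cH$ \emph{basic for $(n,k)$} if $\dim L(\cH)=1$ and the vectors $\one_I$, $I\in\cH$, form a basis of the lattice
\[
\Lambda(n,k)=\Bigl\{x\in\Z^n:\ k\text{ divides }\sum_ix_i\Bigr\}.
\]

\begin{lem}\label{lem:cone}
Let $\cH$ be basic for $(n,k)$. On the index set $\{0\}\cup[n]$, put $\cH'=\{I+0:I\in\cH\}$ and $u=(-k,1,\dots,1)$. Then the indicator vectors of $\cH'$ form a basis of $u^\perp\cap\Z^{n+1}$, and $L(\cH')$ is spanned by $G(n+1,k+1)$ and $uu^\top$.
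\end{lem}
\begin{proof}
Dropping coordinate $0$ maps $u^\perp\cap\Z^{n+1}$ isomorphically onto $\Lambda(n,k)$, which proves the first claim. The two matrices are independent and lie in $L(\cH')$. Row $0$ of any $Y\in L(\cH')$ is orthogonal to all indicator vectors of $\cH'$, so it is a multiple of $u$. After subtracting a multiple of $uu^\top$, this row vanishes and the remaining submatrix lies in $L(\cH)$. Hence $\dim L(\cH')\le2$.
\end{proof}

\begin{prop}\label{prop:basic}
A basic family for $(n,k)$ exists whenever $2\le k<n<2k$.
\end{prop}
\begin{proof}
The three pairs in $[3]$ are basic for $(3,2)$. Let $\cH$ be basic for $(n,k)$, and take $\cH'$ and $u$ from Lemma \ref{lem:cone}. It suffices to construct a basic family for $(n+1,k+1)$ and, when $n=2k-1$, one for $(2k+1,k+1)$. Note that $u^\top x\equiv\sum_ix_i\pmod{k+1}$. So $u^\perp\cap\Z^{n+1}$, together with any integer vector $x$ with $u^\top x=k+1$, generates $\Lambda(n+1,k+1)$.

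For the first family, add to $\cH'$ any $(k+1)$-element set $S\subseteq[n]$. Since $u^\top\one_S=k+1$, we get a basis of the required lattice, and the new equations fail for $uu^\top$. So the family is basic.

For the second, split $\{0\}\cup[n]$ into two sets $J_1\ni0$ and $J_2$ of size $k$. Introduce a new index $\infty$, and add $J_1+\infty$ and $J_2+\infty$ to $\cH'$. We have $u^\top\one_{J_1}=-1$ and $u^\top\one_{J_2}=k$. So the lattice generated contains $\Lambda(n+1,k+1)\times\{0\}$, and therefore equals $\Lambda(n+2,k+1)$. The new equations are
\[
Y_{J_p\infty}=-Y_{J_p}\one,\qquad y_{\infty\infty}=\one^\top Y_{J_p}\one\qquad(p=1,2).
\]
They determine the new row, and they force $\one^\top Y_{J_1}\one=\one^\top Y_{J_2}\one$. This fails for $uu^\top$, because $1\ne k^2$. So this family is basic too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}(2)]
By part (1), $d(n,k)\le N-n=\binom n2$, with strict inequality if $k\le n/2$. For $k>n/2$, take a basic family $\cH$. It has $n$ members. Let $\ell_1,\dots,\ell_n$ be the coordinates with respect to its indicator vectors. For any block $I$, the numbers $\ell_j(\one_I)$ are integers with sum $1$. So $q=\sum_j\ell_j(\ell_j-1)$ is nonnegative on all blocks and vanishes exactly on $\cH$. (This use of integrality is familiar from hypermetric inequalities \cite{DL}.) Independent vectors $\one_I$ give independent matrices $\one_I\one_I^\top$. Thus $\cH$ is exposed, and Proposition \ref{prop:nearG} applies.
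\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}(3)}
Call a family $\cH$ of blocks \emph{free} if there is a nonempty open set of tuples $(v^I)\in\prod_{I\in\cH}\R^I$ such that, for each of them, some nonzero $X\in\Snk nk$ has every $v^I$ as a zero.

\begin{prop}\label{prop:free}
Let $\cH$ be free. Suppose that every index shares a member of $\cH$ with all but at most $\Delta$ of the other indices. Then $d(n,k)\ge(k-1)(|\cH|-n-C)$, where $C=\binom{\Delta+k^2}{k}$.
\end{prop}
\begin{proof}
Shrink the open set so that, in the matrix with columns $v^I$, each minor is either identically zero or nowhere zero. Fix a tuple in this set. By Lemma \ref{lem:basic}(1), some generator $E$ has every $v^I$ as a zero. Let $U$ index the zero rows of $E$, and let $W=[n]\setminus U\neq\emptyset$. Call $I\in\cH$ \emph{bad} if $\dim\ker E_I\ge2$. Every $I\in\cH$ that meets $U$ is bad, since $v^I$ has support $I$. For bad $I$ we have $Ev^I=0$, by Lemma \ref{lem:basic}(2),(3).

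We claim that the restrictions of $v^I$ to $W$, for bad $I$ meeting $W$, are linearly independent. Otherwise take a minimal dependent subfamily, with $t$ members and rank $t-1$. By Hall's theorem and the condition on minors, their supports cover at most $t-1$ indices. So they span a nonzero coordinate subspace of $\R^W$. This subspace lies in $\ker E$, contrary to the definition of $W$.

Thus at most $|W|$ bad blocks meet $W$. They cover at least $|W|(|U|-\Delta)$ pairs in $W\times U$, and each covers at most $k^2$ such pairs. Hence $|U|\le\Delta+k^2$, and there are at most $n+C$ bad blocks in all.

Consider the set of pairs $(E,(v^I))$, where $E$ is a generator with at most $n+C$ bad blocks and $v^I\in\ker E_I$. Its projection to the tuples contains an open set, so its dimension is at least $k|\cH|$. Its fibre over $E$ has dimension at most $|\cH|+(k-1)(n+C)$. The bound follows.
\end{proof}

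For $k=3$ we use the classical orchard configuration on a cubic curve, which goes back to Sylvester; see \cite{BGS}.

\begin{prop}\label{prop:orchard}
For $n\geq4$, the family $\cH$ of three-element subsets of $\Z/n\Z$ with sum $0$ is free.
\end{prop}
\begin{proof}
Let $X^0$ be the Gram matrix of the vectors $p_j=(\cos t_j,\sin t_j,\sin3t_j)$, where $t_j=j\pi/n$ and $0\le j<n$. Any two of them are independent, already in their first two coordinates. So the plane through $p_i$ and $p_j$ has a normal vector $(\alpha,\beta,1)$. With $w=e^{2\mathrm it}$, the equation $\alpha\cos t+\beta\sin t+\sin3t=0$ becomes a monic cubic in $w$ with constant term $-1$. Its roots have product $1$. Hence three distinct vectors $p_i,p_j,p_l$ are dependent exactly when $i+j+l\equiv0\pmod n$.

So the singular blocks of $X^0$ are the members of $\cH$. Each has rank two and a kernel vector with no zero entry. Let $(v^I)$ be any tuple close to these kernel vectors. No pair of indices lies in two members of $\cH$. We can therefore use \eqref{eq:three} to redefine the off-diagonal entries within each $I\in\cH$, keeping all other entries. The new matrix $X$ is close to $X^0$ and has $v^I\in\ker X_I$. For $I\in\cH$ the other two eigenvalues of $X_I$ stay positive, and all other blocks stay positive definite. So $X\in\Snk n3$.
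\end{proof}

\begin{prop}\label{prop:design}
Let $k\ge4$ and $s=k-2$. Let $n=gs$, where $g\equiv1\pmod{2sk}$ is sufficiently large. Then there is a free family $\cH$ with $|\cH|=n(n-s)/(2k)$ that satisfies the hypothesis of Proposition \ref{prop:free} with $\Delta=s$.
\end{prop}
\begin{proof}
\emph{Step 1: the family.} Split $[n]$ into $g$ \emph{groups} of size $s$. The complete tripartite graph $K_{s,s,1}$ has $sk$ edges. By Lemma \ref{lem:wilson}, the complete graph on the groups decomposes into copies of $K_{s,s,1}$. Consider a copy with classes $\{A_i\}$, $\{B_j\}$, $\{C\}$, and write $C=\{c_l\}$, where $i,j,l$ run over $\Z/s\Z$. Call the triples $(A_i,B_j,c_{i+j})$ \emph{cells}. Draw arrows $A_i\to B_j$ and $C\to B_j$, and no arrow between $A_i$ and $C$.

A cell $(A,B,c)$ \emph{owns} the pairs of indices in $A\times B$, $A\times\{c\}$ and $B\times\{c\}$. Every pair of indices from different groups is owned by exactly one cell. Put
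\[
\cH=\{B+c+a:\ (A,B,c)\text{ is a cell and }a\in A\}.
\]
A cell owns $sk$ pairs and contributes $s$ blocks, which cover these pairs. This gives the stated values of $|\cH|$ and $\Delta$.

\emph{Step 2: a matrix whose singular blocks are exactly $\cH$.} Apply Lemma \ref{lem:flat} with $\varepsilon=1/(20k)$. Attach a vector $b_i$ to each index $i$, so that every group carries the basis of that lemma. Put
\[
\xi(\phi)=\frac{\cos\phi\,h+\sin\phi\,f}{\sqrt2},\qquad\phi_0=\arcsin(2\varepsilon),\qquad\xi=\xi(\phi_0).
\]
Then $\ip\xi{b_i}\ge(2\beta-1)\varepsilon/\sqrt2>0$. Also $|\ip\xi p|\le3\varepsilon\|p\|$ whenever $p$ lies in the span of $s-1$ basis vectors.

Give each cell an angle close to $\phi_0$, and define a symmetric matrix $X^0$ as follows.
\begin{itemize}
\item If $i,j$ lie in the same group, then $x^0_{ij}=\ip{b_i}{b_j}$.
\item If $i\in D$, $j\in B$ and $D\to B$, then $x^0_{ij}=\ip{\xi(\phi)}{b_j}$, where $\phi$ is the angle of the cell that owns $\{i,j\}$. This cell depends only on $i$ and $B$.
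\item If there is no arrow between the groups of $i$ and $j$, then $x^0_{ij}=0$.
\end{itemize}
All entries between different groups lie in $[0,4\varepsilon]$. We distinguish four kinds of blocks $I$. For the first three we prove $X^0_I\succ0$ when all angles equal $\phi_0$. By continuity this persists for nearby angles.

For $0\neq v\in\R^I$ and a group $D$, put $p_D=\sum_{i\in D}v_ib_i$. These vectors are not all zero, and $\sum_{i\in D}v_i=\ip f{p_D}/\beta$. With all angles equal to $\phi_0$,
\begin{equation}\label{eq:form}
v^\top X^0v=\sum_D\|p_D\|^2+\frac2\beta\sum_{D\to B}\ip f{p_D}\ip\xi{p_B}.
\end{equation}

(a) Suppose $I$ contains no whole group. The last term of \eqref{eq:form} is at most $(3\varepsilon/\beta)(\sum_D\|p_D\|)^2\le4k\varepsilon\sum_D\|p_D\|^2$ in absolute value. So $X^0_I\succ0$.

(b) Suppose $I$ lies in the union of two groups $D,B$. The last term is at most $(\sqrt2/\beta)\|p_D\|\|p_B\|$ in absolute value, and $\sqrt2/\beta<2$. So $X^0_I\succ0$.

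Every other block has the form $I=B+i+i'$, where $B$ is a group and $i\in D$, $i'\in D'$ lie in two further groups. Define $y_i\in\R^s$ by $\ip{y_i}{b_j}=x^0_{ij}$ for $j\in B$, and define $y_{i'}$ likewise. The Schur complement of $X^0_B\succ0$ in $X^0_I$ is
\begin{equation}\label{eq:schur}
\begin{pmatrix}1-\|y_i\|^2&x^0_{ii'}-\ip{y_i}{y_{i'}}\\ x^0_{ii'}-\ip{y_i}{y_{i'}}&1-\|y_{i'}\|^2\end{pmatrix}.
\end{equation}

(c) Suppose at most one of the arrows $D\to B$, $D'\to B$ is present. With all angles equal to $\phi_0$, we have $y_i=\xi$ if $D\to B$, $y_i=\ip\xi{b_i}f/\beta$ if $B\to D$, and $y_i=0$ otherwise. In the last two cases $\|y_i\|\le4\varepsilon$. So the diagonal entries of \eqref{eq:schur} are at least $1/2$, and its off-diagonal entry is at most $8\varepsilon$ in absolute value. So $X^0_I\succ0$.

Now fix the angles to be pairwise distinct, and close enough to $\phi_0$ for (a)--(c) to hold.

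(d) Suppose both arrows are present. Then $y_i=\xi(\phi)$ and $y_{i'}=\xi(\phi')$, where $\phi$ and $\phi'$ are the angles of the cells that own $\{i\}\times B$ and $\{i'\}\times B$. The diagonal entries of \eqref{eq:schur} equal $1/2$, and its off-diagonal entry is
\[
x^0_{ii'}-\tfrac12\cos(\phi-\phi')\in[-\tfrac12,\,4\varepsilon].
\]
So $X^0_I$ is PSD, and it is singular exactly when $\phi=\phi'$ and $x^0_{ii'}=0$. The equality $\phi=\phi'$ means that both cells are the same cell $(A,B,c)$. As $D\ne D'$, this means $\{i,i'\}=\{a,c\}$ with $a\in A$, and then $x^0_{ii'}=0$ holds automatically.

Thus $X^0\in\Snk nk$, and its singular blocks are exactly $\cH$. Case (d) also shows that $X^0_{B+c}\succ0$ for every cell.

\emph{Step 3: freeness.} We perturb $X^0$ to a matrix $X$, keeping the entries inside each group fixed. Consider a cell $(A,B,c)$ and put $J=B+c$. For $a\in A$ and $w^a\in\R^J$, the vector $w^a-e_a$ lies in $\ker X_{J+a}$ exactly when
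\begin{equation}\label{eq:cell}
X_{Ja}=X_Jw^a,\qquad (w^a_B)^\top X_Bw^a_B+2w^a_c\ip{w^a_B}{X_{Bc}}+(w^a_c)^2=1.
\end{equation}
The only entries here that may vary are those owned by the cell. So the cells can be treated independently.

At $X^0$, the solutions $w^a$ lie on the ellipsoid $w^\top X^0_Jw=1$ in $\R^{s+1}$. No nonempty open part of this ellipsoid lies in a finite union of hyperplanes. So we can move the $w^a$ along it, one at a time and arbitrarily little, until the $s$ vectors $w^a_cw^a_B\in\R^B$ are linearly independent. The second equations in \eqref{eq:cell}, for $a\in A$, then form a nonsingular linear system for $X_{Bc}$, with solution $X^0_{Bc}$. For every tuple $(w^a)$ near the chosen one, on the ellipsoid or not, this system has a solution near $X^0_{Bc}$. The first equations then define the vectors $X_{Ja}$.

The resulting matrix $X$ is close to $X^0$. Its blocks outside $\cH$ are positive definite. Each $X_{J+a}$ is singular with $X_J\succ0$, hence PSD. So $X\in\Snk nk$, and all $w^a-e_a$ are zeros of $X$. Rescaling these zeros gives the required open set.
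\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}(3)]
The upper bound follows from part (1). In the family of Proposition \ref{prop:orchard}, an index $i$ shares a block with every other $j$ unless $j\equiv-2i$ or $2j\equiv-i$. So we may take $\Delta=3$, and $|\cH|\ge n(n-4)/6$. For $k\ge4$ we use the family of Proposition \ref{prop:design}. In both cases Proposition \ref{prop:free} gives
\[
d(n,k)\ge(k-1)\frac{n^2}{2k}-O_k(n).
\]
The values of $n$ allowed in Proposition \ref{prop:design} form an arithmetic progression with difference $2s^2k$. Lemma \ref{lem:basic}(5) therefore extends the bound to all $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}(4)}
\begin{lem}\label{lem:part}
Let $k\ge5$, and let $T$ be an index set with $k+3\le|T|\le2k-2$. There are a family $\cH_T$ of $k$-subsets of $T$, two $(k-1)$-sets $J_1,J_2$ with union $T$, and a quadratic polynomial $q_T$ on $\R^T$, with the following properties.
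\begin{enumerate}
\item The indicator vectors of $\cH_T$ are independent, and $\dim L(\cH_T)\le3|T|$, computed among matrices indexed by $T$.
\item For $S\subseteq T$ with $|S|\le k$ we have $q_T(\one_S)\ge0$, with equality exactly for $S\in\cH_T\cup\{\emptyset,J_1,J_2\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $T=T^\circ+a_1+a_2$ and $t=|T^\circ|$, so that $k+1\le t\le2k-4$. Proposition \ref{prop:basic} gives a basic family for $(t-1,k-1)$. Let $\cH_T$ be the family on $T^\circ$ obtained from it by Lemma \ref{lem:cone}. Rows $a_1,a_2$ are unconstrained, so $\dim L(\cH_T)=2+(2|T|-1)\le3|T|$.

Cover $T^\circ$ by two $(k-2)$-subsets, and add $a_1$ to one and $a_2$ to the other to obtain $J_1,J_2$. By Lemma \ref{lem:cone}, the indicator vectors of $\cH_T$ and one further vector $z$ form a basis of $\Z^{T^\circ}$. Adding $\one_{J_1}$ and $\one_{J_2}$ gives a basis of $\Z^T$. Let $\ell_0$ be the coordinate along $z$, let $\ell_j$, $j\geq1$, be the other coordinates, and put $q_T=\ell_0^2+\sum_{j\ge1}\ell_j(\ell_j-1)$. On $\Z^T$ this is nonnegative, and it vanishes exactly on the sums of distinct basis vectors other than $z$. A sum of two or more of them has coordinate sum at least $2k-2>k$.
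\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}(4)]
By part (2) we may assume $n\ge2k$. Split $[n]$ into parts of size $2k-2$ and a remainder of size $\rho<2k-2$. If $\rho\le7$, discard the remainder. If $8\le\rho\le k+2$, replace the last part and the remainder by parts of sizes $k+3$ and $k-5+\rho$. Otherwise keep the remainder as the last part. We obtain parts $T_1,\dots,T_r$ of total size $n'\ge n-7$. Lemma \ref{lem:part} applies to each, and $|T_i|=2k-2$ for $i\le r-2$.

Let $\cH$ consist of all families $\cH_{T_i}$ and all blocks $J+a$, where $J$ is one of the two $(k-1)$-sets of a part $T_i$ and $a$ lies in a later part. Then
\[
|\cH|\le n+2\sum_{i<j}|T_j|\le\frac1{k-1}\binom n2+3n .
\]
A matrix $Y\in L(\cH)$ is determined by its submatrices $Y_{T_i}$, because $Y_{Ja}=-Y_J\one$ and the two sets $J$ cover their part. So $\dim L(\cH)\le3n$.

We check that $\cH$ is exposed. Each set $J$ has an element outside the other $(k-1)$-set of its part. This element and $a$ lie together in no member of $\cH$ except $J+a$. With Lemma \ref{lem:part}(1), this shows that the matrices $\one_I\one_I^\top$ are independent.

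We build the polynomial by backward induction on the parts, starting from $q_{T_r}$. Suppose $q'$ is suitable for the blocks inside $T_{i+1}\cup\dots\cup T_r$, and $q'(0)=0$. Let $\ell$ be the linear form with $\ell(e_a)=q'(e_a)$ for all $a$ in this union. For $x$ indexed by $T_i$ and $y$ by the later parts, put
\[
q(x,y)=\Gamma\,q_{T_i}(x)+q'(y)-\frac{\one^\top x}{k-1}\,\ell(y).
\]
Then $q(0,0)=0$. Let $(x,y)$ be the indicator vector of a block. If $x=0$, then $q(x,y)=q'(y)$. If $x$ indicates a member of $\cH_{T_i}$, then $y=0$ and $q(x,y)=0$. If $x=\one_J$ for one of the two sets $J$, then $y=e_a$ for some $a$, and again $q(x,y)=0$. In all other cases $q_{T_i}(x)>0$, so $q(x,y)>0$ once $\Gamma$ is large. This completes the induction.

Proposition \ref{prop:nearG} and Lemma \ref{lem:basic}(5) now give
\[
d(n,k)\ge d(n',k)\ge\binom{n'+1}2-\frac1{k-1}\binom n2-6n\ge N-\frac1{k-1}\binom n2-13n .\qedhere
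\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:uniform}]
Theorem \ref{thm:dim}(1) gives $N-d(n,k)\ge(N-1)/k$. For the other direction, it suffices to consider sequences along which $k$ is constant or tends to infinity. Part (3) in the first case, and part (4) in the second, give
\[
N-d(n,k)\le(1+o(1))\frac{n^2}{2k}+13n .
\]
All three assertions follow, since $n\le n^2/k$, and $n=o(n^2/k)$ when $k=o(n)$.
\end{proof}

\end{document}
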